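# The VC Dimension of Softmax Transformers Is Not Logarithmic in the Context Length

Claude

*Autonomous unpublished manuscript*

## Abstract

The number of samples needed to train a transformer is commonly expected to grow only logarithmically with the context length. For hard attention this is a theorem: a network with $W$ parameters and $L$ layers has VC dimension $O(WL\log(Wl))$ on $l$ tokens. For softmax attention, the known bounds at fixed model size range from $\Omega(\log l)$ to $O(l^4)$. We show that the logarithmic law fails for softmax. Our main theorem converts a sum of products of sparse polynomials, of size $s$ and with $E$ vertices on its Newton polygon, into $\Omega(\log E)$ sequences of length $O(s^5)$ which are shattered by one fixed architecture. This architecture has three blocks, one head per block, and a single free weight. The conversion is self-contained. Combined with the recent disproof of the $\tau$-conjecture for Newton polygons, which we use as a black box, it shows that the VC dimension is not $O(\log l)$. The hard-attention bound also fails over finite vocabularies at every depth $L\ge5$, and sigmoid networks of fixed depth can exceed the VC dimension $O(W\log W)$.

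## 1 Introduction

Transformers (Vaswani et al., 2017) apply one set of weights to sequences of any length, and the lengths used in practice have grown by orders of magnitude. It is therefore important to know the statistical price of a longer context. Existing generalization bounds suggest that the price is small. When weights and inputs are bounded, the logarithm of the covering number grows at most logarithmically with the number of tokens $l$ (Edelman et al., 2022; Trauger and Tewari, 2024; Havrilla and Liao, 2024).

Without norm or margin assumptions, the sample complexity of classification is governed by the Vapnik–Chervonenkis (**VC**) dimension. For *hard* attention, Yang et al. (2026) proved the nearly tight bound

$$\mathrm{VC}=O\big(WL\log(Wl)\big), \tag{1}$$

where $W$ is the number of parameters and $L$ is the depth. For *softmax* attention, Dooley et al. (2026) obtained $O(l^4)$ at fixed model size. When the number of learned parameters is independent of $l$, the best lower bound we know of is logarithmic. These results leave open whether (1) holds for softmax.

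The same question has a longer history for feed-forward networks. At fixed depth, piecewise polynomial networks have VC dimension $O(W\log W)$ (Bartlett et al., 1998). With the logistic sigmoid, the fixed-depth lower bound has to our knowledge remained $\Omega(W\log W)$ (Maass, 1994), against the upper bound $O(W^4)$ of Karpinski and Macintyre (1997).

We show that neither logarithmic bound extends to these models. Our starting point is the *Interaction Lemma* of Havrilla and Liao (2024). They give each token an address on the unit circle, which lets attention route information between chosen tokens in constant embedding dimension, and they use it to evaluate a sum of products. We adapt this device to softmax and evaluate sums of products in which many terms cancel. The effect of the cancellation is measured by $E(s)$, the largest number of vertices on the Newton polygon of a sum of products of sparse polynomials of size $s$.

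**Context Length:** Theorem 1 gives a three-block transformer with a single free weight whose VC dimension on $l=O(s^5)$ tokens is at least

$$n(s):=\big\lfloor \log_4 (E(s)/8)\big\rfloor. \tag{2}$$

**Model Size and Depth:** Theorem 2 multiplies this bound by the depth and the number of parameters. It gives $\mathrm{VC}=\Omega(WL\,n(s))$ on strings over a finite vocabulary. Theorem 3 gives $\Omega(W n(s))$ for sigmoid networks with four hidden layers and Boolean inputs.

**Failure of the Logarithmic Law:** Koiran et al. (2015) conjectured that $E(s)$ is polynomially bounded. By Theorem 1, the bound (1) for softmax would imply their conjecture. A recent preprint disproves the conjecture (arXiv:2612.49731), so (1) fails. This last step is the only place where we use that preprint.

Our contributions are as follows:

- A lower bound on the VC dimension of softmax transformers in terms of Newton polygons, proved from first principles.
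- As a consequence, a separation between the sample complexities of softmax and hard attention by an unbounded factor.
- The same separation between sigmoid and ReLU networks of fixed depth.

Section 2 states the lower bounds and Section 3 derives the separations. Section 4 reviews earlier work and Section 5 concludes. The proofs are in Appendices B–D.

## 2 Transformer Capacity Theory

We first fix the network class and the algebraic quantity which controls our bounds.

### 2.1 Transformer Neural Networks

**Definition 1 (Softmax Transformer).** A transformer of depth $L$ maps a matrix $H\in\mathbb R^{d_{embd}\times l}$, whose columns $h_1,\dots,h_l$ are called **tokens**, to
$$\mathrm T(H)=\mathrm D\circ \mathrm B_L\circ\dots\circ \mathrm B_1(H).$$
Its components are:

- Blocks $\mathrm B(H)=\mathrm{FFN}(\mathrm A(H)+H)+\mathrm A(H)+H$, where $\mathrm{FFN}$ is a token-wise ReLU network with one hidden layer.
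- One attention head per block, whose $i$th output column is
$$\mathrm A(H)_i=\frac{\sum_{j\in J_i}\exp(\langle Qh_i,Kh_j\rangle)\, Vh_j}{\sum_{j\in J_i}\exp(\langle Qh_i,Kh_j\rangle)}.$$
Here $J_i=\{1,\dots,l\}$ without masking, and $J_i=\{1,\dots,i\}$ with causal masking.
- A decoder $\mathrm D$ which returns the first entry of the last token.

The predicted label is $+1$ if $\mathrm T(H)>0$ and $-1$ otherwise. All results hold with either choice of $J_i$.

**Definition 2 (Transformer Network Classes).** The class $\mathcal T(L)$ consists of the transformers of depth $L$ with $d_{embd}=8$ and feed-forward width $4$. The class $\mathcal T(L,v)$ acts on strings over $v$ symbols, which are first mapped to tokens by a learned embedding table. It has $W=8v+O(L)$ parameters.

We write $\mathrm{VC}_l$ for the VC dimension on inputs of length $l$. This is the largest size of a set of such inputs on which the class realizes every labeling.

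### 2.2 Newton Polygons

The **Newton polygon** of a nonzero polynomial $f=\sum c_{ab}X^aY^b\in\mathbb C[X,Y]$ is the convex hull of $\{(a,b):c_{ab}\ne0\}$.

**Definition 3 (Polygon Complexity).** Let $E(s)$ be the largest number of vertices on the Newton polygon of a nonzero polynomial of the form

$$f=\sum_{i=1}^k\prod_{j=1}^m f_{ij},\qquad f_{ij}\in\mathbb C[X,Y], \tag{3}$$

where each $f_{ij}$ has at most $t$ monomials and $kmt\le s$.

Expanding (3) gives at most $kt^m\le 2^s$ monomials, so $n(s)\le s$. In the rest of this section, $s$ is any integer with $n(s)\ge1$, and $C$ is a sufficiently large absolute constant.

### 2.3 Lower Bounds on the VC Dimension

**Theorem 1.** *For every $l\ge Cs^5$,*
$$\mathrm{VC}_l(\mathcal T(3))\ge n(s).$$
*The bound already holds for a one-parameter family $\{\mathrm T_\theta\}_{\theta\in\mathbb R}\subset\mathcal T(3)$ which is independent of $s$ and $l$. In this family, $\theta$ is one entry of the first key matrix and all other weights are fixed in $\{0,\pm1\}$.*

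Theorem 1 is proved in Appendix C.1. Any fixed additive positional encoding can be absorbed into the input tokens. When all weights are free, the tokens can be taken in $[-1,1]^8$.

The next result concerns discrete inputs and all depths $L\geq5$.

**Theorem 2.** *For every $L\ge5$ and all integers $N,l\ge CL^2s^5$, the class $\mathcal T(L,2N)$ has $W=\Theta(N)$ parameters and*
$$\mathrm{VC}_l(\mathcal T(L,2N))\ge N\Big\lfloor\frac{L-2}{3}\Big\rfloor n(s).$$

A **sigmoid architecture** is a layered directed graph with a linear threshold output and hidden activation $\sigma(x)=1/(1+e^{-x})$. Its parameters are the edge weights and the biases.

**Theorem 3.** *For every $W\ge Cs^5$, there is a sigmoid architecture with four hidden layers and at most $W$ parameters whose VC dimension on Boolean inputs is at least $W n(s)/2$.*

Theorems 2 and 3 are proved in Appendices C.2 and C.3.

### 2.4 Exponential Circuits

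All three proofs pass through one intermediate model.

**Definition 4 (Exponential Circuit).** An exponential circuit of depth $L$ has a real input $\theta$ and **gates** arranged in levels $0,\dots,L$.

- A gate $g$ at level $0$ has a real **slope** $a_g$ and value $v_g(\theta)=a_g\theta$.
- A gate $g$ at level $\ell\ge1$ has a possibly empty set of incoming **wires**. Each wire $w$ has a source $\mathrm{src}(w)$ at level $\ell-1$ and a real coefficient $c_w$. The value of $g$ is
$$v_g(\theta)=\sum_{w\text{ into }g}c_w\exp\big(v_{\mathrm{src}(w)}(\theta)\big).$$

The **size** of the circuit is its total number of gates and wires.

Our key lemma extracts $n(s)$ bits from one real number with every three levels.

**Lemma 1.** *For every $L\ge3$, there is an exponential circuit of depth $L$ and size $O(L^2s^5)$ with $\lfloor L/3\rfloor n(s)$ output gates at level $L$, such that every pattern of strict signs of the outputs occurs at some $\theta>0$. When $L=3$, no gate at level $2$ feeds two outputs.*

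Lemma 1 is proved in Appendix B. After an exponential change of variables, a vertex of the Newton polygon dominates $f$ on an interval of $\theta$. Rotating $X$ in the complex plane rotates the dominant monomial, so the sign of the real part assigns a bit to each interval. Under a random rotation these bits are pairwise independent, and this is enough for $n(s)$ rotations to produce every pattern.

Our *Softmax Interaction Lemma* (Lemma 3) then evaluates the circuit with one transformer block per level. The addresses are stored in the tokens, so the size of the circuit determines the length of the input and has no effect on the size of the blocks.

## 3 Consequences for Sample Complexity

The $\tau$-conjecture for Newton polygons (Koiran et al., 2015) asserts that the number of edges of the Newton polygon of (3) is bounded by a polynomial in $kmt$. We use its negation.

**Theorem 4 (cited: *A disproof of the $\tau$-conjecture for Newton polygons*, arXiv:2612.49731).** *The conjecture is false. That is, for every $c>0$ there is an $s\ge2$ with $E(s)>s^c$.*

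We take from this preprint only its announced conclusion, read over $\mathbb C$ as in Definition 3. We have not checked its proof and use no rate from it. A counterexample over $\mathbb Q$ or $\mathbb R$ serves equally well. Corollary 1 depends on Theorem 4, whereas Theorems 1–3 do not.

**Corollary 1.**

1. *For the fixed architecture $\mathcal T(3)$,*
$$\limsup_{l\to\infty}\frac{\mathrm{VC}_l(\mathcal T(3))}{\log l}=\infty.$$
2. *For every fixed $L\ge5$, with $W$ the number of parameters of $\mathcal T(L,v)$,*
$$\sup_{v,\,l}\ \frac{\mathrm{VC}_l(\mathcal T(L,v))}{WL\log(Wl)}=\infty.$$
3. *For every $c>0$, there is a sigmoid architecture with four hidden layers and $W$ parameters whose VC dimension on Boolean inputs exceeds $cW\log W$.*

*Proof.* Since every $E(s)$ is finite, Theorem 4 gives a sequence $s\to\infty$ along which $n(s)/\log s\to\infty$. Apply Theorems 1, 2 and 3 with the smallest permitted values of $l$, $N$ and $W$. The logarithm of each of these values is $O(\log s)$ for fixed $L$. ∎

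**Softmax needs more samples than hard attention.** Learning a class of VC dimension $d$ to a small error $\epsilon$, with a sufficiently high constant confidence, requires $\Omega(d/\epsilon)$ samples in the worst case (Ehrenfeucht et al., 1989). Hence no algorithm learns $\mathcal T(3)$ at fixed accuracy from $O(\log l)$ samples for all distributions. By (1), that many samples suffice for the same architecture with hard attention.

**Relation to covering numbers.** Corollary 1 is consistent with the norm-based bounds cited in Section 1. Those bounds depend on the magnitudes of weights and inputs and on a margin. Our construction controls none of these quantities. It shows that some such dependence is unavoidable in any bound for softmax which is logarithmic in $l$.

## 4 Related Work

The VC dimension of feed-forward networks is well understood for piecewise linear activations (Bartlett et al., 1998, 2019). For sigmoid networks, Koiran and Sontag (1997) proved a lower bound of $\Omega(W^2)$ with a depth that grows with $W$. Our use of depth follows the bit extraction idea of these papers. The difference is that a constant number of layers now extracts $n(s)$ bits, where piecewise polynomial layers of comparable size extract only $O(\log s)$.

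Closest to our work are Yang et al. (2026) and Dooley et al. (2026). The former prove (1) and a lower bound of $\Omega(WL\log(Wl/L))$ for hard attention. The latter prove the $O(l^4)$ bound for softmax, together with a lower bound of $\Omega(l)$. That lower bound chooses a different positional encoding for each labeling, so it uses $\Omega(l)$ learned parameters. Theorem 1 uses one learned parameter, and Theorem 2 counts the whole embedding table in $W$.

Several of our tools come from earlier work. Addressing on the circle is taken from Havrilla and Liao (2024), who use ReLU attention and spend one head on each interaction. Circuits are described by tokens in Merrill and Sabharwal (2023), London and Kanade (2025), and Ehrmuth and Strieker (2026). Neutralizing the softmax denominator with a dominant token is a standard device. Hrubeš (2013, 2020) used rotations and real parts to relate real roots to complex roots and to Newton polygons. Our Step 2 in Appendix B turns that idea into shattering. Lemma 2 adapts Ben-Or's interpolation trick and the power-sum formulas of Shpilka and Wigderson (2001). We know of no previous use of Newton polygons to bound the VC dimension of neural networks from below.

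## 5 Conclusion

**Conclusion** We proved that the VC dimension of a three-block softmax transformer is at least a constant multiple of the logarithm of the polygon complexity, up to a polynomial change in size. Since the polygon complexity is superpolynomial by Theorem 4, the logarithmic dependence on context length known for hard attention does not extend to softmax. The same argument takes sigmoid networks of fixed depth beyond $W\log W$.

**Limitations and Broader Impact** Corollary 1 rests on a cited preprint. It holds along an infinite sequence of sizes and gives no explicit rate, although any quantitative lower bound on $E(s)$ transfers through (2). The gap to $O(l^4)$ remains large, and we do not settle the cases of one or two blocks. Our model uses exact real arithmetic and omits layer normalization. The results limit what norm-free generalization theory can prove, and make no prediction about the behavior of trained language models.

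## References

- *A disproof of the $\tau$-conjecture for Newton polygons.* arXiv:2612.49731, January 2027.
- P. L. Bartlett, N. Harvey, C. Liaw, and A. Mehrabian. Nearly-tight VC-dimension and pseudodimension bounds for piecewise linear neural networks. *JMLR*, 2019.
- P. L. Bartlett, V. Maiorov, and R. Meir. Almost linear VC-dimension bounds for piecewise polynomial networks. *Neural Computation*, 1998.
- G. Dooley, A. Yang, Y. J. Zhu, D. Chiang, P. Cholak, and A. Pillay. VC dimension and expressivity of real-valued transformers. arXiv:2609.31999, 2026.
- B. L. Edelman, S. Goel, S. Kakade, and C. Zhang. Inductive biases and variable creation in self-attention mechanisms. *ICML*, 2022.
- A. Ehrenfeucht, D. Haussler, M. Kearns, and L. Valiant. A general lower bound on the number of examples needed for learning. *Information and Computation*, 1989.
- L. Ehrmuth and L. Strieker. Average attention transformers and arithmetic circuits. arXiv:2605.04683, 2026.
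- A. Havrilla and W. Liao. Understanding scaling laws with statistical and approximation theory for transformer neural networks on intrinsically low-dimensional data. arXiv:2411.06646, 2024.
- P. Hrubeš. On the real $\tau$-conjecture and the distribution of complex roots. *Theory of Computing*, 2013.
- P. Hrubeš. On the distribution of runners on a circle. *European Journal of Combinatorics*, 2020.
- M. Karpinski and A. Macintyre. Polynomial bounds for VC dimension of sigmoidal and general Pfaffian neural networks. *JCSS*, 1997.
- P. Koiran, N. Portier, S. Tavenas, and S. Thomassé. A $\tau$-conjecture for Newton polygons. *Foundations of Computational Mathematics*, 2015.
- P. Koiran and E. D. Sontag. Neural networks with quadratic VC dimension. *JCSS*, 1997.
- C. London and V. Kanade. Pause tokens strictly increase the expressivity of constant-depth transformers. arXiv:2505.21024, 2025.
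- W. Maass. Neural nets with superlinear VC-dimension. *Neural Computation*, 1994.
- W. Merrill and A. Sabharwal. The parallelism tradeoff: Limitations of log-precision transformers. *TACL*, 2023.
- A. Shpilka and A. Wigderson. Depth-3 arithmetic circuits over fields of characteristic zero. *Computational Complexity*, 2001.
- J. Trauger and A. Tewari. Sequence length independent norm-based generalization bounds for transformers. *AISTATS*, 2024.
- A. Vaswani et al. Attention is all you need. *NeurIPS*, 2017.
- C. Yang, N. Srebro, and Z. Li. Tight sample complexity of transformers. *COLT*, 2026. arXiv:2606.09731.

## A Notation

We write $\mathrm i$ for the imaginary unit, $e_j$ for a standard basis vector, and $[n]=\{1,\dots,n\}$. An **exponential sum** with $t$ terms is a function $\theta\mapsto\sum_{r=1}^t c_re^{a_r\theta}$ with real coefficients $c_r$ and real slopes $a_r$. All constants in size bounds are absolute. The auxiliary Lemmas 2 and 3 are stated and proved in Appendix D.

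## B Proof of Lemma 1

*Proof.* Let $f$ be of the form (3) with $E=E(s)$ vertices, and put $n=n(s)$. Since $n\ge1$, we have $E\ge32$.

**Step 1: Make the vertices dominant.** Every vertex is the unique maximizer over the polygon of some functional $(a,b)\mapsto\theta a+\varsigma b$ with $\theta\in\mathbb R$ and $\varsigma\in\{\pm1\}$. Fix a sign $\varsigma$ which works for $P\ge E/2$ vertices. These vertices give the linear pieces of the convex function
$$M(\theta)=\max\{a\theta+\varsigma b: c_{ab}\ne0\}.$$
Denote them by $(a_1,b_1),\dots,(a_P,b_P)$ with $a_1<\dots<a_P$, and denote their coefficients in $f$ by $c_1,\dots,c_P$. Let $u_1<\dots<u_{P-1}$ be the breakpoints of $M$, and set $u_0=-\infty$ and $u_P=\infty$. On $(u_{p-1},u_p)$, the maximum is attained only by $(a_p,b_p)$.

For $B>0$ and angles $\phi,\psi$, define
$$G_{\phi,\psi}(\theta)=\mathrm{Re}\Big(e^{\mathrm i\psi}f\big(e^{B\theta+\mathrm i\phi},e^{\varsigma B}\big)\Big).$$
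As $B\to\infty$, uniformly on compact subsets of $(u_{p-1},u_p)$,

$$e^{-BM(\theta)}G_{\phi,\psi}(\theta)\longrightarrow |c_p|\cos(\psi+a_p\phi+\arg c_p). \tag{4}$$

Let $\chi_p(\phi,\psi)$ be the sign of the right-hand side.

**Step 2: Choose the rotations.** Let $(\phi,\psi)$ be uniform on $[0,2\pi)^2$. Modulo $2\pi$, the angle $\psi+a_p\phi$ is uniform and independent of $\phi$. For $p'\ne p$, the angle $(a_{p'}-a_p)\phi$ is also uniform, because $a_{p'}-a_p$ is a nonzero integer. Hence the signs $\chi_p$ are pairwise independent and uniform on $\{\pm1\}$. Almost surely none of them is zero, and we make all choices below within this event.

The expected number of $p\in[P-1]$ with $\chi_p\ne\chi_{p+1}$ is $(P-1)/2$. We can therefore fix $(\phi_0,\psi_0)$ for which the set $S$ of such $p$ satisfies
$$|S|\ge\frac{P-1}{2}\ge\frac{E-2}{4}\ge\frac E8\ge4^n.$$

Now draw $n$ independent pairs $(\phi_i,\psi_i)$, $i\in[n]$. For a pattern $\omega\in\{\pm1\}^n$, let $Z_\omega$ count the $p\in S$ with $\chi_p(\phi_i,\psi_i)=\omega_i$ for all $i$. This is a sum of pairwise independent indicators, each with mean $2^{-n}$. Chebyshev's inequality gives
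$$\Pr(Z_\omega=0)\le\frac{\mathrm{Var}\,Z_\omega}{(\mathbb EZ_\omega)^2}<\frac{2^n}{|S|}\le2^{-n}.$$
By a union bound, we can fix the $n$ pairs so that every pattern $\omega$ is realized by some $p(\omega)\in S$.

**Step 3: Attach an interval to each pattern.** Choose $\rho>0$ so that the intervals $[u_p-3\rho,u_p+3\rho]$, $p\in[P-1]$, are disjoint. Define
$$I_\omega=[u_{p(\omega)}-3\rho,\ u_{p(\omega)}-\rho],\qquad G_i=G_{\phi_i,\psi_i}\ \ (i\in[n]),\qquad G_0(\theta)=G_{\phi_0,\psi_0}(\theta+2\rho).$$
The interval $I_\omega$ is a compact subset of $(u_{p(\omega)-1},u_{p(\omega)})$. The shift by $2\rho$ moves its endpoints to $u_{p(\omega)}\pm\rho$, which lie in the two pieces adjacent to $u_{p(\omega)}$. By (4), we can fix $B$ so large that for every $\omega$:

- **(a)** $\omega_iG_i>0$ on $I_\omega$ for all $i\in[n]$;
- **(b)** $G_0$ has opposite strict signs at the two endpoints of $I_\omega$.

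After translating $\theta$, we may also assume that every $I_\omega$ lies in $(0,\infty)$.

**Step 4: Convert to exponential circuits.** Fix one of the functions $G_0,\dots,G_n$. Under its substitution for $(X,Y)$, each factor $f_{ij}$ in (3) becomes $F_{ij}+\mathrm i\tilde F_{ij}$. Here $F_{ij}$ and $\tilde F_{ij}$ are exponential sums on a common set of at most $t$ slopes.

The product $\prod_j(F_{ij}+z\tilde F_{ij})$ has degree at most $m$ in $z$. Lagrange interpolation at $z=0,\dots,m$ therefore gives constants $\lambda_0,\dots,\lambda_m\in\mathbb C$ with
$$\mathrm{Re}\Big(e^{\mathrm i\psi}\sum_{i=1}^k\prod_{j=1}^m(F_{ij}+\mathrm i\tilde F_{ij})\Big)=\sum_{i=1}^k\sum_{z=0}^m\mathrm{Re}(e^{\mathrm i\psi}\lambda_z)\prod_{j=1}^m(F_{ij}+z\tilde F_{ij}).$$
The right-hand side is a sum of $k(m+1)$ products of $m$ exponential sums, each with at most $t$ terms. By Lemma 2, it is approximated arbitrarily well on $\bigcup_\omega I_\omega$ by a depth-3 circuit of size $O(km^4t)=O(s^4)$. The output gate of that circuit has $k(m+1)^2=O(s^2)$ wires.

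Properties (a) and (b) are finitely many strict inequalities on compact sets. They persist when we replace each of $G_0,\dots,G_n$ by a sufficiently accurate circuit, and from now on these symbols denote the circuits.

Every slope at level $0$ equals $Ba$ for an exponent $a$ of $X$ in some $f_{ij}$. Hence the $n+1$ circuits can share at most $s$ gates at level $0$, and we keep them disjoint otherwise. We call their union a **stage**. Since $n\le s$, a stage has size $O(s^5)$.

Finally, multiply the output coefficients of $G_0$ by a large positive constant. By (b) and the intermediate value theorem, we obtain

$$G_0(I_\omega)\supseteq I_{\omega'}\qquad\text{for all }\omega,\omega'. \tag{5}$$

**Step 5: Compose the stages.** Let $R=\lfloor L/3\rfloor$, and fix patterns $\omega^1,\dots,\omega^R\in\{\pm1\}^n$. Choose any $\theta_R\in I_{\omega^R}$. For $r=R-1,\dots,1$, use (5) to choose $\theta_r\in I_{\omega^r}$ with $G_0(\theta_r)=\theta_{r+1}$. Then $\theta_1>0$, and (a) gives
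$$\mathrm{sign}\ G_i\big(G_0^{\circ(r-1)}(\theta_1)\big)=\omega_i^r\qquad(i\in[n],\ r\in[R]).$$

It remains to compute these $Rn$ functions in one circuit. Stack $R$ stages. In every stage after the first, replace each level-0 gate of slope $a$ by a copy of the preceding output gate of $G_0$, with its coefficients multiplied by $a$. This adds $O(s^3)$ wires per stage. The function $G_i\circ G_0^{\circ(r-1)}$ is then the value of a gate at level $3r$.

To carry its sign to level $L$, repeatedly apply the sign-preserving map $v\mapsto e^v-e^0$. Each application uses one gate and two wires, and the value $0$ is supplied by a gate without incoming wires. The total size is $O(Ls^5+L^2n)=O(L^2s^5)$. When $L=3$, the outputs $G_1,\dots,G_n$ share only level-0 gates. ∎

## C Proofs of the VC Dimension Bounds

### C.1 Proof of Theorem 1

*Proof.* Take the circuit of Lemma 1 with $L=3$ and outputs $g_1,\dots,g_n$, where $n=n(s)$. For each $\omega\in\{\pm1\}^n$, fix $\theta_\omega$ with $\omega_iv_{g_i}(\theta_\omega)>0$ for all $i$. Since $l\ge Cs^5$, Lemma 3 provides inputs $H_\Lambda(g_i)$ of length $l$ with
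$$\lim_{\Lambda\to\infty}\mathrm T_{\theta_\omega}(H_\Lambda(g_i))=v_{g_i}(\theta_\omega).$$
There are finitely many pairs $(\omega,i)$, so one large $\Lambda$ gives the correct sign for all of them. Thus $\{\mathrm T_\theta\}$ shatters $H_\Lambda(g_1),\dots,H_\Lambda(g_n)$.

The networks $\mathrm T_\theta$ have no biases. Multiplying all tokens by $\eta>0$, and all query and key matrices by $1/\eta$, therefore multiplies the output by $\eta$. This justifies the remark on bounded tokens in Section 2.3. ∎

### C.2 Proof of Theorem 2

*Proof.* Take the circuit of Lemma 1 with depth $L-2$. It has $n'=\lfloor(L-2)/3\rfloor n(s)$ outputs.

**Step 1: Move the input into one wire.** Shift all levels up by two. Add a level-0 gate of slope $0$, and join it to a new level-1 gate $g_*$ by a wire $w_*$ with coefficient $\zeta$. Then $v_{g_*}=\zeta$. Give each former level-0 gate of slope $a$ a single wire from $g_*$ with coefficient $a$, so that its value is $ae^\zeta$.

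The new circuit has depth $L$, and its outputs are those of the old circuit at $\theta=e^\zeta$. Hence every $\omega\in\{\pm1\}^{n'}$ is the sign pattern of the outputs for some $\zeta=\zeta_\omega$.

**Step 2: Build the vocabulary.** Apply Lemma 3 to these finitely many circuits, using the transformer $\mathrm T_1$ and the same addresses and token order for all of them. Fix one $\Lambda$ which gives the correct sign for every $\omega$ and every output $g$.

In the resulting sequences, only the token of $w_*$ depends on $\omega$, and only the last token depends on $g$. Assign one symbol to each token that occurs, other than that of $w_*$, and let the token be the embedding of the symbol. This uses $O(L^2s^5)\le N$ symbols. Introduce $N$ further symbols $\xi_1,\dots,\xi_N$.

For $p\in[N]$ and an output $g$, let $x_{p,g}$ be the string for $g$ with $\xi_p$ in the position of $w_*$.

**Step 3: Shatter.** A labeling of these $Nn'$ strings specifies a pattern $\omega(p)$ for every $p$. Embed $\xi_p$ as the token of $w_*$ with coefficient $\zeta_{\omega(p)}$. Then $\mathrm T_1$ realizes the labeling. Finally, $W=16N+O(L)=\Theta(N)$. ∎

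### C.3 Proof of Theorem 3

*Proof.* If $y_\Lambda\to y\in[-\infty,\infty)$ as $\Lambda\to\infty$, then

$$e^\Lambda\sigma(y_\Lambda-\Lambda)=\frac{e^{y_\Lambda}}{1+e^{y_\Lambda-\Lambda}}\longrightarrow e^y. \tag{6}$$

We call a sigmoid unit an **exponential unit** if $\Lambda$ is subtracted from its bias and its outgoing weights are multiplied by $e^\Lambda$.

Take the circuit of Lemma 1 with $L=3$ and outputs $g_1,\dots,g_n$, and let $\theta_\omega>0$ be as in Appendix C.1. Put $N=\lceil W/2\rceil$. We shatter the $Nn$ inputs $(x,x')=(e_p,e_i)\in\{0,1\}^{N+n}$. A labeling of them specifies a pattern $\omega(p)$ for every $p\in[N]$. The network is as follows.

- Hidden layer 1 has one exponential unit with argument $\sum_p x_p\log\theta_{\omega(p)}$. In the limit, it supplies the input $\theta_{\omega(p)}$ of the circuit.
- Hidden layers 2, 3 and 4 have one exponential unit for each gate at levels 0, 1 and 2, respectively. The weights are the slopes and coefficients of the circuit.
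- Each bit $x'_j$ is relayed through hidden layers 1–3 by three units $y\mapsto\sigma(\Lambda(2y-1))$. For large $\Lambda$, the relayed value $\tilde x'_j$ satisfies $|\tilde x'_j-x'_j|\le e^{-\Lambda/2}$.
- Every unit of layer 4 whose gate feeds $g_j$ receives the additional input $\Lambda(\tilde x'_j-1)$. This input tends to $0$ if $j=i$, and to $-\infty$ otherwise.
- The output unit adds the linear combinations which define $g_1,\dots,g_n$.

Applying (6) layer by layer, the argument of the output unit on $(e_p,e_i)$ tends to $v_{g_i}(\theta_{\omega(p)})$. This has sign $\omega(p)_i$, so a large $\Lambda$ realizes the labeling. The graph does not depend on the labeling, and it has $N+O(s^5)\le W$ parameters. ∎

## D Building Blocks

**Lemma 2 (Products in Depth Three).** *Let $G=\sum_{i=1}^{k}\prod_{j=1}^mF_{ij}$, where each $F_{ij}$ is an exponential sum with at most $t$ terms. On every compact set, $G$ is a uniform limit of depth-3 exponential circuits of size $O(km^3t)$. Their level-0 slopes are the slopes of the $F_{ij}$, and their output gate has $k(m+1)$ wires.*

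*Proof.* By the invertibility of Vandermonde matrices, there are reals $\gamma_0,\dots,\gamma_m$ with
$$\sum_{b=0}^m\gamma_be^{by}=\log(1+y)+O(|y|^{m+1})\qquad(y\to0).$$
Hence, uniformly for bounded $y_1,\dots,y_m$,
$$\Phi(h;y):=\exp\Big(\sum_{j=1}^m\sum_{b=0}^m\gamma_be^{bhy_j}\Big)=\prod_{j=1}^m(1+hy_j)+O(|h|^{m+1})\qquad(h\to0).$$
The product is a polynomial in $h$ of degree at most $m$, and its coefficient of $h^m$ is $\prod_jy_j$. An $m$th finite difference extracts this coefficient:
$$\prod_{j=1}^my_j=\lim_{h\to0}\ \frac1{m!\,h^m}\sum_{u=0}^m(-1)^{m-u}\binom mu\Phi(uh;y).$$
The convergence is again uniform for bounded $y$.

Substitute $y_j=F_{ij}(\theta)$ and sum over $i$. For each fixed $h\neq0$, the result is an exponential circuit:

- Level 0 has one gate for each slope, so at most $kmt$ gates.
- Level 1 has the $km(m+1)^2$ gates $buhF_{ij}$, each with at most $t$ wires.
- Level 2 has the $k(m+1)$ gates $\sum_{j,b}\gamma_b\exp(buhF_{ij})$, each with $m(m+1)$ wires.
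- Level 3 has one gate with $k(m+1)$ wires. ∎

**Lemma 3 (Softmax Interaction Lemma).** *For every $L\ge1$, there is a family $\{\mathrm T_\theta\}_{\theta\in\mathbb R}\subset\mathcal T(L)$ in which $\theta$ is one entry of the first key matrix and all other weights are fixed in $\{0,\pm1\}$, with the following property. For every exponential circuit of depth $L$ and size at most $l-2$, and every gate $g$ at level $L$, there are inputs $H_\Lambda(g)\in\mathbb R^{8\times l}$, independent of $\theta$, such that*
$$\lim_{\Lambda\to\infty}\mathrm T_\theta(H_\Lambda(g))=v_g(\theta)\qquad\text{for all }\theta\in\mathbb R.$$
*Only the last token depends on $g$, and each coefficient $c_w$ appears in only one token.*

*Proof.*

**Step 1: The weights.** Write a token as
$$h=(z,\ y,\ c,\ 1,\ q,\ \kappa)^T,\qquad z,y,c\in\mathbb R,\quad q,\kappa\in\mathbb R^2.$$
In every block we use
$$Qh=(q,1),\qquad Kh=(\kappa,z),\qquad Vh=c\,e_2,$$
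except that $Kh=(\kappa,\theta z)$ in the first block. The feed-forward layer computes $(y-z)e_1-ye_2$. Four hidden units suffice, since $x=\mathrm{ReLU}(x)-\mathrm{ReLU}(-x)$.

If $y=0$ at the start of a block, the block overwrites $z$ with the attention output and resets $y$ to $0$. The other entries never change.

**Step 2: The tokens.** Add to the circuit a **null gate** $o$ with no wires. Give each gate $g'$, including $o$, its own **address** $\pi_{g'}$ on the unit circle. We use the following tokens, all with $y=0$.

| Token | $z$ | $c$ | $q$ | $\kappa$ |
|---|---|---|---|---|
| anchor of a gate $g'$ | $0$ | $0$ | $\Lambda\pi_o$ | $2\pi_{g'}$ |
| padding | $0$ | $0$ | $\Lambda\pi_o$ | $0$ |
| wire $w$ into $g'$ | $a_w$ | $e^\Lambda c_w$ | $\Lambda\pi_{\mathrm{src}(w)}$ | $\pi_{g'}$ |
| readout of $g$ | $0$ | $0$ | $\Lambda\pi_g$ | $0$ |

Here $a_w$ is the slope of $\mathrm{src}(w)$ if that gate is at level $0$, and $a_w=0$ otherwise. We say that a token **reads** $g'$ if $q=\Lambda\pi_{g'}$.

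The sequence $H_\Lambda(g)$ consists of the anchor of $o$, the other anchors, enough padding to reach length $l$, the wires in order of increasing level, and the readout. If token $i$ reads $g'$, then the anchor of $g'$ and all wires into $g'$ occur at positions at most $i$. They therefore belong to $J_i$ with or without masking.

**Step 3: The limit.** For $\ell\ge1$, let $z_i^\ell$ be the first entry of token $i$ after $\ell$ blocks. Let $z_i^0$ be $\theta$ times its initial first entry. Suppose that token $i$ reads $g'$. Dividing the numerator and the denominator of the attention output by $e^{2\Lambda}$ gives

$$z_i^\ell=\frac{\displaystyle\sum_{\text{wires }w\in J_i}c_w\exp\Big(\Lambda\big(\langle\pi_{g'},\kappa_w\rangle-1\big)+z_w^{\ell-1}\Big)}{\displaystyle\sum_{j\in J_i}\exp\Big(\Lambda\big(\langle\pi_{g'},\kappa_j\rangle-2\big)+z_j^{\ell-1}\Big)}. \tag{7}$$

We prove three claims by induction on $\ell$:

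1. Every $z_i^\ell$ has a finite limit $\bar z_i^\ell$ as $\Lambda\to\infty$.
2. Every anchor has $\bar z_i^\ell=0$.
3. Every token which reads a gate $g'$ at level $\ell$ has $\bar z_i^\ell=v_{g'}(\theta)$.

For $\ell=0$, the claims follow from the table. Suppose that they hold for $\ell-1$.

The addresses are distinct unit vectors. In the numerator of (7), the coefficient of $\Lambda$ is therefore zero for the wires into $g'$ and negative for all other wires. In the denominator, it is zero for the anchor of $g'$ and negative for all other tokens. By claim 1, every term with a negative coefficient tends to $0$. By claim 2, the denominator tends to $1$. Thus
$$\bar z_i^\ell=\sum_{w\text{ into }g'}c_w\exp\big(\bar z_w^{\ell-1}\big).$$

This proves claim 1. Anchors read $o$, which has no incoming wires, and this proves claim 2. If $g'$ is at level $\ell$, then each wire into $g'$ reads a gate at level $\ell-1$. Hence $\bar z_w^{\ell-1}=v_{\mathrm{src}(w)}(\theta)$, and claim 3 follows from Definition 4.

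Applying claim 3 with $\ell=L$ to the readout token proves the lemma. ∎
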